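\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[noend,ruled]{algorithm2e}
\usepackage{hyperref}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\ESS}{ESS}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{Short proofs for the chopthin algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chopthin is a resampling method, due to Gandy and Lau, that keeps particle
weights within a prescribed ratio of each other. It has two main
guarantees: linear expected effort, and a lower bound on the effective
sample size. We prove each in a few lines. The effort is bounded by
charging every iteration to the list entries that it deletes, which needs
no recursion and no knowledge of the equation being solved. The effective
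sample size is bounded by rescaling the weights and expanding one square.
This gives the classical P\'olya--Szeg\H{o} constant and removes a
finite-sample loss from the original bound. We also give a short algebraic
verification that the algorithm is correct.
\end{abstract}

\section{Introduction}\label{sec:introduction}

In a particle filter, most of the weight tends to collect on a few
particles, and resampling is the usual remedy. Most resampling schemes
make all weights equal. The chopthin algorithm of Gandy and Lau \cite{GL}
asks for less: it turns $n$ weighted particles into $N$ particles whose
weights differ by a factor of at most $\eta$. Light particles are deleted
at random, much as in \cite{FC}, and heavy particles are split. Chopthin
has recently been placed in a general framework for conditional sequential
Monte Carlo \cite{FJLM} and applied to decoding in language models
\cite{Ahmadi}.

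Two results are formally stated in \cite{GL}, and we prove both in full.
\begin{enumerate}[(A)]
\item \cite[Lemma 1]{GL} The randomised search for the threshold of
  chopthin has expected effort $O(n)$, and the whole algorithm has
  expected effort $O(\max(n,N))$.
\item \cite[Lemma 2]{GL} If $w_1,\dots,w_n>0$ and
  $\eta=\max_i w_i/\min_i w_i$, then the effective sample size (ESS)
  satisfies
  \[
  \ESS(w):=\frac{(\sum_i w_i)^2}{\sum_i w_i^2}
  \geq 4\,\frac{\eta n+1-\eta^2}{(\eta+1)^2}.
  \]
\end{enumerate}

The search in (A) is a relative of Hoare's selection algorithm
\cite{Hoare} and of breakpoint searches for quadratic knapsack problems
\cite{Brucker,Kiwiel}. The proof in \cite{GL}, which is the only one we
know of for this algorithm, conditions on the side of the true threshold
on which the random candidate falls. It derives a contraction for one
list, converts this into a contraction for two lists, iterates, and sums a
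geometric series. We replace these steps by one comparison: an iteration
inspects at most eight times as many entries as it deletes on average. The
estimate of the deletions is the familiar one for Hoare's algorithm
\cite[Section 3.6.4]{Aspnes}, and paying for effort with expected progress
is the idea behind additive drift analysis \cite{HY}.

The proof of (B) in \cite{GL} obtains a minimiser by compactness,
determines its shape by perturbation, and minimises a rational function.
The bound is still used in this form \cite[Proposition 1]{Ahmadi}. We
derive the stronger bound $4\eta n/(\eta+1)^2$ in one line. That bound is
a case of the inequalities of P\'olya and Szeg\H{o} \cite{PS} and
Kantorovich \cite{Kantorovich}. Our device, scaling by the midpoint of the
range, is also classical: it is the optimal fixed step in gradient descent
and appears in Gustafson's operator trigonometry \cite{Gustafson}. For (B)
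we therefore claim a simpler proof of the chopthin guarantee, and not a
new proof of those inequalities.

Section \ref{sec:alg} describes the algorithm and checks its output.
Section \ref{sec:linear} proves (A) and Section \ref{sec:ESS} proves (B);
these are Lemmas \ref{lemma:effort} and \ref{lemma:ESS}. None of the
proofs uses a result from the papers cited.

\section{The Algorithm}\label{sec:alg}

This section fixes notation and verifies the design constraints of
chopthin, for which \cite{GL} argues geometrically. A reader who accepts
them can go directly to Section \ref{sec:linear}.

Particles of weight zero have no offspring and can be removed in one pass,
so we take $w_1,\dots,w_n>0$. Let $N\geq1$ be an integer and, as in
\cite[Section 3]{GL}, let $\eta\geq4$. For a threshold $a>0$, the expected
number of offspring of a particle of weight $w$ is
\begin{equation}\label{eq:h}
  h_a^\eta(w)=\min(w/a,1)+\max(w/b-1,0),\qquad b=\eta a/2.
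\end{equation}
The threshold is chosen so that
\begin{equation}\label{eq:defa}
  H(a):=\sum_{i=1}^n h_a^\eta(w_i)=N.
\end{equation}
This is possible because $H$ is continuous, with limit $\infty$ at $0$ and
limit $0$ at $\infty$.

\emph{Systematic resampling} of $p_1,\dots,p_k\geq0$ draws $u\sim U(0,1)$
and returns the counts
$m_j=\lfloor u+P_j\rfloor-\lfloor u+P_{j-1}\rfloor$, where
$P_j=p_1+\dots+p_j$. As $\E\lfloor u+x\rfloor=x$, these satisfy
\begin{equation}\label{eq:sys}
  m_j\geq0,\qquad \E m_j=p_j,\qquad |m_j-p_j|<1,\qquad
  \Bigl|\sum_j m_j-\sum_j p_j\Bigr|<1.
\end{equation}

Algorithm \ref{alg:chopthin} is Algorithm 1 of \cite{GL} with the function
\eqref{eq:h}. The weight adjustment written $\zeta f_i$ there is $ar_i$
here.

\begin{algorithm}[htb]
\caption{Chopthin \cite{GL}}\label{alg:chopthin}
\DontPrintSemicolon
\nl Find a solution $a$ of \eqref{eq:defa}. Put $h_i=h_a^\eta(w_i)$,
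$L=\{i:w_i<a\}$ and $U=\{i:w_i\geq a\}$.\;
\nl \textbf{Thin.} Obtain $(C_i)_{i\in L}$ by systematic resampling of
$(h_i)_{i\in L}$. Give each $i\in L$ exactly $C_i$ offspring of weight
$a$.\;
\nl Put $\delta=\sum_{i\in L}(h_i-C_i)$, $f_i=h_i-\lfloor h_i\rfloor$ and
$F=\sum_{i\in U}f_i$. For $i\in U$ put $r_i=\delta f_i/F$, or $r_i=0$ if
$F=0$.\;
\nl \textbf{Chop.} Obtain $(m_i)_{i\in U}$ by systematic resampling of
$(f_i+r_i)_{i\in U}$. Give each $i\in U$ exactly
$C_i=\lfloor h_i\rfloor+m_i$ offspring of weight $(w_i+ar_i)/C_i$.\;
\end{algorithm}

The output has the following properties.
\begin{enumerate}[(i)]
\item The offspring of particle $i$ have expected total weight $w_i$.
\item There are exactly $N$ offspring.
\item The total weight is unchanged.
\item Every returned weight lies in $[a,\eta a]$.
\end{enumerate}

To see this, condition on $a$. By \eqref{eq:sys}, $\E\delta=0$ and
$|\delta|<1$. By \eqref{eq:defa},
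\[
F+\delta=N-\sum_{i\in L}C_i-\sum_{i\in U}\lfloor h_i\rfloor
\]
is an integer. Hence $F+\delta\geq0$, and $\delta=0$ if $F=0$. It follows
that $\sum_{i\in U}r_i=\delta$ and that the numbers $f_i+r_i$ are
nonnegative. Their sum is the integer $F+\delta$, so \eqref{eq:sys} gives
$\sum_{i\in U}m_i=F+\delta$, which is (ii). The weight carried by particle
$i$ changes by $a(C_i-h_i)$ if $i\in L$ and by $ar_i$ if $i\in U$. These
changes have mean zero and sum to zero, giving (i) and (iii).

For (iv), thinned particles have weight $a$, and a particle with
$a\leq w_i<\eta a/2$ is returned unchanged since $h_i=1$. For any other
particle, $w_i/a=\eta h_i/2$. Using $\eta/2-1\geq1$, $1\leq h_i<C_i+1$ and
$|h_i+r_i-C_i|<1$, we get
\[
C_i<\Bigl(\frac\eta2-1\Bigr)h_i+(h_i+r_i)<\frac\eta2(C_i+1)\leq\eta C_i .
\]
The second expression equals $(w_i+ar_i)/a$, so (iv) holds.

\section{Expected linear time}\label{sec:linear}

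Algorithm \ref{alg:fast} is the method of \cite{GL} for solving
\eqref{eq:defa}.\footnote{In the arXiv text of \cite{GL}, the updates of
$s^u$ and $c^u$ are printed with sums over $w^l$. They have to run over
$w^u$ for the output to solve \eqref{eq:defa}. Our bound on the effort of
the search applies to either version.} It keeps two lists, in which
repeated values count as separate entries. We call the entry that it
samples the \emph{pivot}. Arithmetic operations, comparisons and uniform
draws have unit cost.

\begin{algorithm}[htb]
\caption{Search for the threshold \cite{GL}}\label{alg:fast}
\DontPrintSemicolon
$w^l=w^u=(w_1,\dots,w_n)$ and $s^l=c^m=s^u=c^u=0$\;
\While{$w^l\neq\emptyset$ or $w^u\neq\emptyset$}{
  \eIf{$|w^l|\geq|w^u|$}{
    draw $a$ uniformly from $w^l$ and put $b=\eta a/2$\;
  }{
    draw $b$ uniformly from $w^u$ and put $a=2b/\eta$\;
  }
  $h=s^l/a+c^m+\sum_{v\in w^l}\min(v/a,1)
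     +s^u/b-c^u+\sum_{v\in w^u}\max(v/b-1,0)$\;
  \lIf{$h=N$}{\Return $a$}
  \eIf{$h>N$}{
    delete all $v\leq a$ from $w^l$, adding their sum to $s^l$\;
    delete all $v\leq b$ from $w^u$\;
  }{
    delete all $v\geq a$ from $w^l$, adding their number to $c^m$\;
    delete all $v\geq b$ from $w^u$, adding their sum to $s^u$ and their
    number to $c^u$\;
  }
}
\Return $a=(s^l+2s^u/\eta)/(N-c^m+c^u)$\;
\end{algorithm}

\begin{lemma}\label{lemma:effort}
For every input, Algorithm \ref{alg:fast} has expected effort $O(n)$. When
it is used for Step 1, Algorithm \ref{alg:chopthin} has expected effort
$O(\max(n,N))$.
\end{lemma}

\begin{proof}
Suppose that iteration $t$ starts with $W_t=|w^l|+|w^u|$ entries and
deletes $D_t$ of them. Its effort is $O(W_t)$. We count a return as
deleting all entries, and put $W_t=D_t=0$ after termination.

Condition on the past, and let $m\geq W_t/2$ be the length of the list
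that supplies the pivot. Picture its entries in increasing order as the
unit cells of $[0,m]$, the pivot being the cell that contains a uniform
point $T$. Whichever branch is taken, the deleted cells cover $[0,T]$ or
$[T,m]$. Thus $D_t\geq\min(T,m-T)$, which is uniform on $[0,m/2]$ and has
mean $m/4\geq W_t/8$. There are only $2n$ entries to delete, so
\[
\E\sum_t W_t\leq 8\,\E\sum_t D_t\leq16n .
\]
Steps 2--4 of Algorithm \ref{alg:chopthin} make a fixed number of passes
over $n$ particles and write $N$ offspring.
\end{proof}

For completeness we check that the search solves \eqref{eq:defa}. Let
$\alpha$ be the latest candidate with $h>N$ and $\beta$ the latest with
$h<N$, starting from $\alpha=0$ and $\beta=\infty$. As functions of $a$,
the two terms of $h_a^\eta(v)$ in \eqref{eq:h} have kinks at $v$ and at
$2v/\eta$. They are represented by the copies of $v$ in $w^l$ and $w^u$,
respectively. An entry is deleted exactly when its kink leaves
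$(\alpha,\beta)$, so every candidate lies in the current interval. After
deletion, the term is given throughout the interval by one of $v/a$, $1$,
$0$ and $v/b-1$, and this is what $s^l,c^m,s^u,c^u$ record. Hence the
formula for $h$ equals $H$ on $(\alpha,\beta)$, and an early return is
correct. Once both lists are empty,
$H(a)=(s^l+2s^u/\eta)/a+c^m-c^u$ on this interval. There $H$ passes from
above $N$ to below $N$, and the last line returns the crossing point.

\section{Control of the Effective Sample Size}\label{sec:ESS}

The next lemma concerns arbitrary weights and any $\eta\geq1$. Taking
$a=\min_i w_i$ gives (B).

\begin{lemma}\label{lemma:ESS}
Let $a>0$, $\eta\geq1$ and $w_1,\dots,w_n\in[a,\eta a]$. Then
\[
\ESS(w)\geq\frac{4\eta n}{(\eta+1)^2}
\geq4\,\frac{\eta n+1-\eta^2}{(\eta+1)^2}.
\]
\end{lemma}

\begin{proof}
Divide the weights by the midpoint of $[a,\eta a]$. This leaves the ESS
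unchanged and gives $|w_i-1|\leq d:=(\eta-1)/(\eta+1)$. With
$S=\sum_i w_i$ and $Q=\sum_i w_i^2$, the inequality $(S-Q)^2\geq0$ yields
\[
\ESS(w)=\frac{S^2}{Q}\geq2S-Q=n-\sum_{i=1}^n(w_i-1)^2
\geq n(1-d^2)=\frac{4\eta n}{(\eta+1)^2}.
\]
The second inequality of the lemma holds because $\eta\geq1$.
\end{proof}

By (ii) and (iv), the output of chopthin therefore always has an ESS of at
least $4\eta N/(\eta+1)^2$. In \cite{GL} this expression is the leading
term for large $N$ and is used to choose $\eta$. Lemma \ref{lemma:ESS}
shows that the resulting choice is valid for every $N$.

\section{Discussion}

\subsection{Why does the threshold equation play no part in the effort?}

The bound $16n$ uses only that the pivot is uniform in the longer list and
is deleted together with everything on one side of it. It would still hold
if an adversary chose the side after seeing the pivot. Consequently tied
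weights, weights equal to the threshold and multiple solutions of
\eqref{eq:defa} need no separate treatment. The constant $16$ is the same
as in \cite{GL}.

\subsection{How much does the bound on the ESS gain?}

The two bounds in Lemma \ref{lemma:ESS} differ by $4(\eta-1)/(\eta+1)$,
which is less than four. The first example shows that this is noticeable
in small particle systems. The second shows that the stronger bound is
attained.

\begin{example}
The experiments of \cite{Ahmadi} use $N=32$ and $\eta=3+\sqrt8$, for which
(B) guarantees an ESS of about $13.17$. Since $(\eta+1)^2=8\eta$, Lemma
\ref{lemma:ESS} guarantees $N/2=16$, which is exactly their resampling
trigger.
\end{example}

\begin{example}
Suppose that $k=n/(\eta+1)$ is an integer. Take $k$ weights equal to
$\eta$ and the remaining $\eta k$ weights equal to $1$. Their sum is
$2\eta k$ and their sum of squares is $\eta(\eta+1)k$, so their ESS is
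$4\eta n/(\eta+1)^2$.
\end{example}

\section{Summary}

Each of the two guarantees of Gandy and Lau follows from one elementary
estimate. The expected effort is linear because an iteration deletes, on
average, at least an eighth of the entries that it inspects, and no entry
is deleted twice. The ESS is bounded below because, after scaling, every
weight is within $(\eta-1)/(\eta+1)$ of one.

\end{document}
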